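\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\cZ{\mathcal{Z}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\Par{{\sf P}}
\def\de{{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\cont{{\mathsf{cont}}}
\def\KL{{\rm KL}}
\def\unif{{\rm unif}}
\def\supp{{\rm supp}}
\def\Poi{{\rm Poisson}}

\title{One-Step Replica Symmetry Breaking Beyond a Discontinuous Transition in Diluted Spin Glasses}
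\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider balanced Ising spin glasses with positive weights on sparse Erd\H{o}s--R\'enyi hypergraphs. We prove that a nondegenerate discontinuous condensation transition is followed by an interval of densities on which replica symmetry breaking stops after one step. Under the usual convexity condition, the free energy on this interval equals the one-step M\'ezard--Parisi formula. We verify all the hypotheses, at every positive temperature, for the diluted $k$-spin model with even $k\ge 8$, and for random $k$-NAE-SAT and hypergraph $2$-coloring with $k$ large.
\end{abstract}

\section{Introduction and main result}

The theory of random first order transitions makes one prediction for each side of a discontinuous transition. Before it, the Gibbs measure should be shattered. After it, the measure should condense on a few pure states, with a single step of replica symmetry breaking (1RSB). Auffinger, El Alaoui and Sellke~\cite{AES} proved a general form of the first prediction for mixed $p$-spin models. We prove a general form of the second for diluted models, where it underlies the solution proposed by M\'ezard and Parisi~\cite{MP} and the conjectured phase diagram of random constraint satisfaction problems~\cite{KMRSZ}.

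Fix $k\ge2$ and a random function $\psi:\{\pm1\}^k\to(0,\infty)$ which is not almost surely constant. We assume that its law has finite support and is invariant under permutations of the arguments. We identify $\psi$ with its multi-affine extension $\psi(y)=\sum_{S}\hat\psi(S)\prod_{j\in S}y_j$ to $[-1,1]^k$. Throughout, the model is \emph{balanced}:
\begin{equation}\label{eq:bal}
\psi(y,0,\dots,0)=1~\text{ a.s.}\qquad\text{and}\qquad \E\,\psi(y,\dots,y)\le1\qquad\text{for all } y\in[-1,1]\,.
\end{equation}
Take $\Poi(\alpha N)$ hyperedges $e$, each consisting of $k$ independent uniform elements of $\{1,\dots,N\}$ and carrying an independent copy $\psi_e$ of $\psi$. Let
\[
H_N(\sigma)=\sum_e\log\psi_e(\sigma_e)\,,\qquad Z_N=2^{-N}\sum_{\sigma\in\{\pm1\}^N}e^{H_N(\sigma)}\,,\qquad F_N(\alpha)=\frac1N\E\log Z_N\,.
\]
The function $F_N$ is uniformly Lipschitz, and it is nonincreasing by \eqref{eq:bal} and Jensen's inequality. The condensation threshold is
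\[
\alpha_c=\sup\{\alpha\ge0: F_N(\alpha)\to0\}\,.
\]
It is positive because tree components contribute a factor $1$ to $Z_N$, and it is finite by Lemma~\ref{lem:small}. The role of the mixture function is played by $\xi(t)=\sum_{|S|\ge2}\E[\hat\psi(S)^2]\,t^{|S|}$, and the Kesten--Stigum threshold is
\[
\alpha_{\cont}=1/\xi''(0)\in(0,\infty]\,.
\]
We call the model \emph{convex} if $\psi=\kappa(1-\varphi)$ with $\kappa$ constant and $|\varphi|<1$, and if for each $n$ the function
\[
Q_n(\rho)=\E\int\prod_{\ell\le n}\varphi(s_1^\ell,\dots,s_k^\ell)\prod_{j\le k}\rho(\de s_j)
\]
is convex on the set $\cP(\{\pm1\}^n)$ of probability measures on $\{\pm1\}^n$.

We have two examples in mind, at inverse temperature $\beta\in(0,\infty)$. The \emph{diluted $k$-spin model}, or $k$-XORSAT at positive temperature, has
\begin{equation}\label{eq:kspin}
\psi(s)=1+\theta J s_1\cdots s_k\,,\qquad\theta=\tanh\beta\,,
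\end{equation}
with $J$ a uniform sign. It is convex for even $k$. The second example is
\begin{equation}\label{eq:nae}
\psi(s)=\kappa\big(1-\theta\,\one\{J_1s_1=\dots=J_ks_k\}\big)\,,\qquad\theta=1-e^{-\beta}\,,\quad\kappa=(1-\theta2^{1-k})^{-1}\,.
\end{equation}
This is \emph{$k$-NAE-SAT} if the $J_j$ are independent uniform signs, and \emph{hypergraph $2$-coloring} if they all equal $1$. It is convex for all $k$, since $Q_n(\rho)=\theta^n\sum_\sigma(\E\,\rho(J_1\sigma))^k$.

The cavity method is expressed through the following objects. A \emph{star} consists of $D\sim\Poi(\alpha k)$ independent copies $\psi_1,\dots,\psi_D$ of $\psi$. It has $(k-1)D$ \emph{inputs} $y_j\in[-1,1]$, split into blocks $y_{[1]},\dots,y_{[D]}$ of size $k-1$. We set
\[
z_\pm(y)=\prod_{a\le D}\psi_a(\pm1,y_{[a]})\,,\qquad z=\frac{z_++z_-}{2}\,,\qquad \mu=\frac{z_+-z_-}{z_++z_-}\,.
\]
For $x\in(0,1]$ and $P_j\in\cP([-1,1])$, let $T_x(P_1,P_2,\dots)$ be the law of $\mu(y)$ when $y$ has law proportional to $z(y)^x\prod_jP_j(\de y_j)$. Now let the $P_j$ be i.i.d.\ with law $\Pi\in\cP(\cP([-1,1]))$. We say that $(x,\Pi)$ solves the \emph{1RSB equation} if $T_x(P_1,P_2,\dots)$ also has law $\Pi$. The 1RSB functional is
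\begin{equation}\label{eq:functional}
\Par_\alpha(x,\Pi)=\frac1x\,\E\log\int z(y)^x\prod_jP_j(\de y_j)-\frac{\alpha(k-1)}{x}\,\E\log\int\psi(y)^x\prod_{j\le k}P_j(\de y_j)\,.
\end{equation}

Our hypothesis involves only the density $\alpha_c$ and the value $x=1$, where the 1RSB equation reduces to the recursion for reconstruction on trees~\cite{MM}. Let $\pi\in\cP([-1,1])$, let the inputs be i.i.d.\ with law $\pi$, and write $\Lambda(t)=t\log t$. The Bethe functional and the linearized recursion are
\[
\cB(\pi)=\E\,\Lambda(z(y))-\alpha(k-1)\,\E\,\Lambda(\psi(y))\,,\qquad
K_\pi W(t)=\E\sum_j\Big[z\,(\partial_j\mu)^2\,W(\mu)\Big]_{y_j=t}\,.
\]

\begin{definition}
Let $\alpha=\alpha_c$. A measure $\pi$ with mean zero is a \textbf{critical fixed point} if $\pi(g)=\E[z\,g(\mu)]$ for all continuous $g$ and $\cB(\pi)\ge0$. It is \textbf{stable} if $K_\pi$ has spectral radius less than $1$ on $C([-1,1])$.
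\end{definition}

\begin{definition}\label{def:nondeg}
The model has a \textbf{nondegenerate discontinuous transition} if
\begin{enumerate}
\item $\alpha_c<\alpha_{\cont}$.
\item There is at most one critical fixed point $\pi_*\ne\delta_0$, and if it exists it is stable.
\end{enumerate}
\end{definition}

The first condition is the analogue of the assumption $\beta_c<\beta_{\cont}$ in~\cite{AES}. The second excludes a tie between two kinds of glassy states, and states that are only marginally stable.

We describe the Gibbs measure by its \emph{asymptotic Gibbs measures}. These encode the subsequential limits in law of the array $(\sigma_i^\ell)$ of spins of independent replicas, after a perturbation that does not affect the free energy; see Section~\ref{sec:prelim}. Such a limit is \emph{trivial} if it consists of i.i.d.\ uniform signs. It is \emph{one-step} if it is generated as follows from some $x\in(0,1)$ and a possibly random $\Pi$ such that $(x,\Pi)$ solves the 1RSB equation. Draw $P_i$ i.i.d.\ from $\Pi$, then $(y_i^\gamma)_{\gamma\ge1}$ i.i.d.\ from $P_i$, and independently draw Poisson--Dirichlet weights $(w_\gamma)$ with parameter $x$. Each replica picks a state $\gamma$ with probability $w_\gamma$ and has independent spins with means $y_i^\gamma$.

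\begin{theorem}\label{thm:main}
Suppose the model has a nondegenerate discontinuous transition. Then $\pi_*$ exists, and there is $\delta>0$ such that the following holds for all $\alpha\in(\alpha_c,\alpha_c+\delta)$.
\begin{enumerate}
\item Every asymptotic Gibbs measure is trivial or one-step, and at least one is one-step. In the one-step case the overlap has law $x\delta_{q_0}+(1-x)\delta_{q_1}$. As $\alpha\downarrow\alpha_c$ we have $x\to1$, $q_0\to0$ and $q_1\to q_*:=\int y^2\,\de\pi_*>0$.
\item We have $\liminf_NF_N(\alpha)\ge\inf_{x,\Pi}\Par_\alpha(x,\Pi)$. If the model is convex, then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}F_N(\alpha)=\min_{x\in(0,1),\,\Pi}\Par_\alpha(x,\Pi)<0\,,
\end{equation}
and the minimum is attained at a solution of the 1RSB equation.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:examples}
There is an absolute constant $k_0$ such that, for every $\beta\in(0,\infty)$, the model \eqref{eq:kspin} with $k\ge8$ and the models \eqref{eq:nae} with $k\ge k_0$ have a nondegenerate discontinuous transition. In particular \eqref{eq:main} holds on an interval to the right of $\alpha_c$ for the diluted $k$-spin model with even $k\ge8$, and for $k$-NAE-SAT and hypergraph $2$-coloring with $k\ge k_0$.
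\end{theorem}

The upper bound in \eqref{eq:main} is the interpolation bound of Franz and Leone~\cite{FL} and Panchenko and Talagrand~\cite{PT}. Our contribution is the lower bound. The threshold $\alpha_c$ was located in terms of $\cB$ for large classes of models in~\cite{CKPZ,CEJKK}. Beyond it, variational formulas over general spin distributions were obtained in~\cite{PanSpin,CP}. A recent preprint~\cite{OAI} proves, for even-arity models in the class of~\cite{PT}, that the free energy is the infimum of the M\'ezard--Parisi functionals over all finite depths. These formulas do not determine the number of steps. Panchenko~\cite{Pan1RSB,PanFinite} described asymptotic Gibbs measures under the assumption that the overlap takes finitely many values.

The closest results are those of Sly, Sun and Zhang~\cite{SSZ} and Nam, Sly and Sohn~\cite{NSS}. They establish the 1RSB picture for the solutions of random \emph{regular} $k$-NAE-SAT with large $k$, throughout its condensed phase, by encoding clusters through their frozen variables. Frozen variables are also the basis of the proof of the satisfiability conjecture for large $k$~\cite{DSS}, but there are none at positive temperature. For the fully connected Ising $p$-spin model, the 1RSB phase was determined from the Parisi formula by Zhou~\cite{Zhou}. We know of no earlier proof that a finite-step formula gives the free energy in the condensed phase of a sparse Erd\H{o}s--R\'enyi model.

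\begin{remark}
The proof has two parts. Section~\ref{sec:bethe} shows that near $\alpha_c$ every overlap in the support, however rare, is close to the second moment of a critical fixed point. This is a diluted counterpart of the link between the Parisi measure and the Franz--Parisi potential in~\cite[Lemma 3.4]{AES}. The overlap is then confined to two short intervals, and Section~\ref{sec:proof} collapses each to a point. These two collapses rule out the two instabilities of a 1RSB solution discussed by Montanari and Ricci-Tersenghi~\cite{MR}. The argument uses compactness and gives no value for $\delta$. We do not verify Definition~\ref{def:nondeg} for small $k$.
\end{remark}

\section{Technical Preliminaries}\label{sec:prelim}

Constants $C$ depend only on the law of $\psi$ and on an upper bound for $\alpha$, and may grow from line to line. For $D\ge1$, the functions $z^{\pm1}$ and $\mu$ and their derivatives up to order three are bounded by $C^D$, and $\E\,C^D<\infty$. The functions $z$ and $z\mu$ are multi-affine. By \eqref{eq:bal}, for \emph{every} input $j$,
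\begin{equation}\label{eq:star}
|z(y)-1|+|z(y)\mu(y)-c_jy_j|\le C^D\sum_{i\ne j}|y_i|\,,
\end{equation}
where $c_j$ is the Fourier coefficient coupling input $j$ to the center of the star. We have $\E\sum_jc_j^2=\alpha\xi''(0)$, and \eqref{eq:bal} gives $\E\sum_jc_j\le0$. Multi-affinity also gives
\begin{equation}\label{eq:second}
\partial_j^2\big[z\,g(\mu)\big]=z\,(\partial_j\mu)^2g''(\mu)\,.
\end{equation}
We write $h(t)=\frac12(\Lambda(1+t)+\Lambda(1-t))$, so that $h''(t)=1/(1-t^2)$ and
\begin{equation}\label{eq:zh}
z\,h(\mu)=\tfrac12\big(\Lambda(z_+)+\Lambda(z_-)\big)-\Lambda(z)\,.
\end{equation}

\paragraph{Asymptotic Gibbs measures}
We use the framework of Panchenko~\cite{PanSpin,PanHier}. Given $t_0,t_1,\ldots\in[1,2]$, add to $H_N$:
\begin{enumerate}
\item[(a)] the term $N^{3/8}\sum_{p\ge1}2^{-p}t_pg_p(\sigma)$, where the $g_p$ are independent centered Gaussian processes with covariances $(\sigma\cdot\sigma'/N)^p$;
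\item[(b)] the term $t_0N^{-1/4}\sum_i\sigma_i$;
\item[(c)] $\Poi(\sqrt N)$ terms $\log z$, from independent stars whose inputs are uniformly chosen spins.
\end{enumerate}
The expected supremum norm of this perturbation is $o(N)$.

Let $(s_i^\ell)_{i,\ell\ge1}$ be a subsequential limit in law of the spins of replicas from the perturbed Gibbs measure. We call replicas \emph{rows} and sites \emph{columns}. By the Aldous--Hoover theorem, there is a random probability measure $G$ on functions $m\in L^2([0,1];[-1,1])$ which generates the array: draw $m^\ell$ i.i.d.\ from $G$, draw $v_i$ i.i.d.\ uniform, and give the spins independent values with means $m^\ell(v_i)$. We write $\la\cdot\ra$ for the average over replicas. The overlaps are $R_{\ell\ell'}=m^\ell\cdot m^{\ell'}$, and $\zeta$ is the law of $R_{12}$. The \emph{type} $\rho_n\in\cP(\{\pm1\}^n)$ is the limiting empirical law of the columns of the first $n$ rows.

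We call $G$ an \emph{asymptotic Gibbs measure} if two properties hold. First, almost surely all replicas have the same magnetization $\int m^\ell(v)\,\de v$. Second, the Ghirlanda--Guerra identities hold in the form
\begin{equation}\label{eq:GG}
{\rm Law}\big(R_{\ell,n+1}\,\big|\,\text{rows }1,\dots,n\big)=\frac1n\zeta+\frac1n\sum_{\ell'\le n,\,\ell'\ne\ell}\delta_{R_{\ell\ell'}}\,,\qquad \ell\le n\,.
\end{equation}
Both hold in every limit, provided the parameters $(t_p)$, which may depend on $N$, avoid a set of measure $o(1)$. For the first, integrating the second derivative of the free energy in $t_0$ bounds the mean thermal variance of the magnetization by $2N^{-3/4}$. The second is~\cite[Theorem 3.2]{PanBook}, which applies because the log-partition function has fluctuations $O(\sqrt N)=o(N^{3/4})$. Its proof allows any bounded test function of the spins; see~\cite{PanHier}.

Let $q_{\max}=\max\supp(\zeta)$. By~\cite[Theorems 2.14--2.16]{PanBook}, the identities \eqref{eq:GG} imply that almost surely
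\begin{equation}\label{eq:ultra}
\|m^1\|^2=q_{\max}\,,\qquad R_{12}\ge0\,,\qquad R_{23}\ge\min(R_{12},R_{13})\,.
\end{equation}

The next statement combines the cavity equations of~\cite{PanSpin} with the Aizenman--Sims--Starr scheme~\cite{ASS}. Here and below, $z(s^\ell)$ and $\psi(s^\ell)$ are evaluated on the first entries of row $\ell$, with an independent star or weight function.

\begin{proposition}\label{prop:cavity}
Let $G$ be an asymptotic Gibbs measure. Draw a star and independent uniform points $v'_j$, and sample the $m^\ell$ from the measure proportional to $z(m(v'_1),m(v'_2),\dots)\,G(\de m)$. Generate the spins as before, and prepend a column with means $\mu(m^\ell(v'_1),m^\ell(v'_2),\dots)$. The resulting array has the same law as $(s_i^\ell)$. In particular, for bounded measurable $\Phi$ and $g$,
\begin{equation}\label{eq:cavity}
\E\big[\Phi(\rho_n)\,g(s_1^1,\dots,s_1^n)\big]=\E\Big[\Phi(\rho_n)\sum_{\sigma\in\{\pm\}^n}g(\sigma)\prod_{\ell\le n}\frac{z_{\sigma_\ell}(s^\ell)}{2\la z\ra}\Big]\,.
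\end{equation}
Moreover, for each $\alpha$ there is an asymptotic Gibbs measure with
\begin{equation}\label{eq:ASS}
\E\log\la z\ra-\alpha(k-1)\,\E\log\la\psi\ra\le\liminf_{N\to\infty}F_N(\alpha)\,.
\end{equation}
\end{proposition}

\begin{proof}
Use the same parameters for sizes $N$ and $N+1$. Up to an event of probability $o(1)$, spin $N+1$ is the center of a star with uniformly chosen inputs and occurs in no term (c). The number of other hyperedges is Poisson with mean $\alpha N-\alpha(k-1)+o(1)$. Replacing (a) and (b) by their versions of size $N$ changes the covariance of (a) and the value of (b) by $o(1)$, uniformly. Hence it changes expected Gibbs averages and the expected log-partition function by $o(1)$.

A bounded shift of a Poisson variable with diverging mean, or of its mean, is negligible in total variation. So the larger system is asymptotically the smaller one with a star attached. Summing over the new spin adds one term (c), which is again negligible. Symmetry between the $N+1$ sites gives the first assertion. To pass to the limit, truncate $D$ and approximate $\la z\ra^{-n}$ by polynomials.

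The same comparison shows that the increment of the expected log-partition function is $\E\log\la z\ra-\alpha(k-1)\E\log\la\psi\ra+o(1)$, computed at size $N$. The increments are bounded, and their averages over the parameters have lower limit at most $\liminf F_N$. Choosing parameters outside the exceptional set, with increment at most this average plus $o(1)$, proves \eqref{eq:ASS}.
\end{proof}

We will need to transfer such equalities in law from entries to their conditional laws.

\begin{lemma}\label{lem:denoise}
Let $P^\ell:[0,1]\to\cP([-1,1])$ be i.i.d.\ samples from a random measure. Let $(X_{\ell i})$ have conditionally independent entries with laws $P^\ell(v_i)$. Form a second array as follows. Draw a star and uniform points $v'_j$, and change the law of the $P^\ell$ by a density with values in $[C^{-D},C^D]$, which may depend on these. Generate the entries as before, and prepend a column of conditionally independent entries with laws $T(P^\ell(v'_1),P^\ell(v'_2),\dots)$, where $T$ is continuous for each star. If the two arrays have the same law, then so do the two arrays of conditional laws.
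\end{lemma}

\begin{proof}
Embed $\cP([-1,1])$ in $\ell^2$ by $P\mapsto(2^{-r}\int y^r\de P)_{r\ge1}$, so that the $P^\ell$ lie in a separable Hilbert space. The law of large numbers recovers $P^\ell\cdot P^{\ell'}$, $\ell\ne\ell'$, from the array. It also recovers $\|P^1\|^2$, as the limit for $n\to\infty$ of
\[
\sup_{|A|=n,\,1\notin A}\Big\{\frac2n\sum_{\ell\in A}P^1\cdot P^\ell-\frac1{n^2}\sum_{\ell\ne\ell'\in A}P^\ell\cdot P^{\ell'}\Big\}\,,
\]
because every neighborhood of $P^1$ contains infinitely many samples. Thus all distances between rows are functions of the array. In a given column, take the empirical law of the entries in the rows within distance $r$ of row $\ell$. As $r\downarrow0$, this converges in probability to the conditional law of the entry in row $\ell$. For the prepended column we use the bound on the density and the continuity of $T$. The same procedure therefore recovers both arrays of conditional laws.
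\end{proof}

In particular, Proposition~\ref{prop:cavity} holds for the arrays of means.

\paragraph{Clusters}
Suppose that $x=\zeta([0,u))\in(0,1)$. By \eqref{eq:ultra}, the relation $R_{\ell\ell'}\ge u$ partitions the replicas into \emph{clusters}. The following is the one-level case of the hierarchical exchangeability theorem of~\cite{PanHier}.

\begin{lemma}\label{lem:clusters}
The clusters give a decomposition $G=\sum_\gamma w_\gamma G_\gamma$, where $w_1>w_2>\cdots$ are Poisson--Dirichlet with parameter $x$. Let $m^{\gamma,\ell}$ be independent samples from $G_\gamma$, and put $X_{\gamma i}=(m^{\gamma,\ell}(v_i))_{\ell\ge1}$. Then $(X_{\gamma i})$ is separately exchangeable and independent of $(w_\gamma)$. The overlaps of $n$ samples from $G_1$ have the law of the overlaps of $n$ replicas conditioned to share a cluster.
\end{lemma}

\begin{proof}
By \eqref{eq:GG}, given the first $n$ rows, the next replica joins a given block of size $n'$ with probability $(n'-x)/n$. This is the Chinese restaurant process, which gives the law of the weights.

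Let $\Phi$ depend on the first $n_0$ rows of each of the first $r$ clusters to appear. Condition on a partition of $\{1,\dots,n\}$ in which these $rn_0$ rows have all appeared. By exchangeability we may move them to the front. The remaining steps of the process have probabilities that depend only on block sizes. So the conditional mean of $\Phi$ equals its mean given that the first $rn_0$ rows form $r$ consecutive blocks of size $n_0$. This value does not depend on the partition and is symmetric in the blocks. This proves the claims for the spins. The means are recovered within each cluster as in Lemma~\ref{lem:denoise}.
\end{proof}

By the Aldous--Hoover theorem, we may take the $X_{\gamma i}$ conditionally independent with laws $P(\omega_\gamma,\tau_i)$. Here $P$ is a random kernel, the \emph{labels} $\omega_\gamma$ and the $\tau_i$ are i.i.d.\ uniform, and all of these are independent of the weights.

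We recall the invariance property of Poisson--Dirichlet weights~\cite[Section 2.2]{PanBook}. Give the weights i.i.d.\ marks, multiply them by a function $z_\gamma$ of the marks which is bounded above and below, then normalize and reorder. The new weights have the same law. The new marks are independent of them and i.i.d., with law tilted by $z_1^x/\E z_1^x$. Moreover,
\begin{equation}\label{eq:PD}
\E\log\sum_\gamma w_\gamma z_\gamma=\frac1x\log\E\,z_1^x\,.
\end{equation}
In Proposition~\ref{prop:cavity}, use some of the columns of $X$ as inputs, and let $z_\gamma$ be the average of $z$ over cluster $\gamma$. Given $P$, $(\tau_i)$ and the star, the rows of $X$ are i.i.d. After reweighting and reordering they are therefore i.i.d.\ with law tilted by
\begin{equation}\label{eq:tilt}
z_1^x/\bar\cZ\,,\qquad\bar\cZ=\E\big[z_1^x\,\big|\,P,(\tau_i),\text{star}\big]\,.
\end{equation}
Inside cluster $\gamma$, the measure is reweighted by $z/z_\gamma$.

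\paragraph{The interpolation bound}
We recall the argument of~\cite{FL,PT} in the generality we need.

\begin{proposition}\label{prop:upper}
In a convex model, $F_N(\alpha)\le\Par_\alpha(x,\Pi)$ for all $x\in(0,1)$ and all $\Pi$.
\end{proposition}

\begin{proof}
A \emph{ghost} is a sequence $(y^\gamma)_\gamma$ sampled i.i.d.\ from some $P\sim\Pi$. Consider pairs $(\sigma,\gamma)$ with reference weight $2^{-N}w_\gamma$. Introduce $\Poi(t\alpha N)$ factors $\psi$ on $k$ spins, $\Poi((1-t)\alpha kN)$ factors on one spin and $k-1$ fresh ghosts, and $\Poi(t\alpha(k-1)N)$ factors on $k$ fresh ghosts. Expanding $\log(1-\la\varphi\ra)$ shows that the $t$-derivative of the free energy is
\[
-\alpha\sum_{n\ge1}\frac1n\,\E\big\la Q_n(\rho)-Q_n(\rho')-\nabla Q_n(\rho')\cdot(\rho-\rho')\big\ra\le0\,.
\]
Here $\rho$ is the type of $\sigma^1,\dots,\sigma^n$, and $\rho'$ is the averaged law of $n$ independent spins with means $y^{\gamma_1},\dots,y^{\gamma_n}$. By \eqref{eq:PD}, the value at $t=1$ minus the value at $t=0$ is $F_N-\Par_\alpha(x,\Pi)$.
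\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We assume a nondegenerate discontinuous transition. The starting point is the following estimate, proved in Section~\ref{sec:bethe}.

\begin{proposition}\label{prop:apriori}
For each small $\eps>0$ there is $\delta\in(0,\eps)$ such that, for $\alpha\in[\alpha_c,\alpha_c+\delta]$, every asymptotic Gibbs measure satisfies one of the following.
\begin{enumerate}
\item[{\rm(A)}] $\supp(\zeta)\subset[0,\eps]$.
\item[{\rm(B)}] The fixed point $\pi_*$ exists, $\supp(\zeta)\subset[0,\eps]\cup[q_*-\eps,q_*+\eps]$, and $x:=\zeta([0,\eps])\in[1-\eps,1)$. Almost surely, for $G$-a.e.\ $m$, the law of $m(v)$ for uniform $v$ is within Wasserstein distance $\eps$ of $\pi_*$.
\end{enumerate}
\end{proposition}

In this section $o(1)$ denotes a quantity bounded by a deterministic function of $\eps$ which vanishes as $\eps\to0$.

In case (B), choose $\lambda<1$ above the spectral radius of $K_{\pi_*}$. Then $W=\sum_{n\ge0}\lambda^{-n}K_{\pi_*}^n1$ is positive and satisfies $K_{\pi_*}W\le\lambda W$. After increasing $\lambda$ slightly, we may take $W$ smooth. If the inputs are independent, each with law within $o(1)$ of $\pi_*$, then by continuity
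\begin{equation}\label{eq:stable}
\E\sum_j\Big[z\,(\partial_j\mu)^2W(\mu)\Big]_{y_j=t}\le(\lambda+o(1))\,W(t)\,,\qquad t\in[-1,1]\,.
\end{equation}

Still in case (B), form the clusters at level $u=q_*/2$. Each has squared diameter at most $4\eps$. Let $b(\omega,\tau)$ be the mean of the first coordinate under $P(\omega,\tau)$. For independent $\omega,\omega'$, the inner product of $b(\omega,\cdot)$ and $b(\omega',\cdot)$ is an overlap between distinct clusters, so it is at most $\eps$. By continuity this holds for all pairs in the support of the law of $b(\omega,\cdot)$. Hence
\begin{equation}\label{eq:bsmall}
\|b(\omega,\cdot)\|^2\le\eps\quad\text{a.s.}
\end{equation}
The averages over $\gamma$ of $z_\gamma$ and of $z$ evaluated at $m^{\gamma,1}$ have the same limit. So the conditional mean of $z_1$ in \eqref{eq:tilt} is $\int z(b(\omega,\tau_1),b(\omega,\tau_2),\dots)\,\de\omega$. With $\bar b(\tau)=\int|b(\omega,\tau)|\,\de\omega$, we obtain from \eqref{eq:star} that for every input $j$,
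\begin{equation}\label{eq:Zbar}
|\bar\cZ-1|\le C^D\Big(1-x+\sum_{i\ne j}\bar b(\tau_i)\Big)\,.
\end{equation}
The right-hand side does not involve $\tau_j$. This will let us use the bound even when column $j$ is atypical.

We first show that clusters have no internal structure.

\begin{lemma}\label{lem:top}
In case {\rm(B)} with $\eps$ small enough, each $G_\gamma$ is almost surely a point mass.
\end{lemma}

\begin{proof}
In this proof $\la\cdot\ra$ is the average under $G_1$. Let $\bar m=\la m\ra$, $\dot m=m-\bar m$, and
\[
{\sf T}=\la\|\dot m\|^2\ra\,,\qquad{\sf H}=\la(\dot m^1\cdot\dot m^2)^2\ra^{1/2}\,.
\]
These are the trace and the Hilbert--Schmidt norm of the covariance of $G_1$. We claim that
\begin{equation}\label{eq:HS}
\E\,{\sf H}\le4\sqrt\eps\;\E\,{\sf T}\,.
\end{equation}
For $t\in(u,q_{\max})$, let $p_1\ge p_2\ge\cdots$ be the $G_1$-weights of the clusters at level $t$. Put
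\[
T_t=\sum_ip_i(1-p_i)\,,\qquad U_t=\sum_ip_i^2(1-p_i)\,,\qquad H_t=\|{\rm diag}(p)-pp^\top\|_{\rm HS}\,.
\]
Inside the cluster, $R_{12}=u+\int_u^{q_{\max}}\one\{R_{12}\ge t\}\,\de t$. Centering this kernel gives ${\sf T}=\int T_t\,\de t$ and ${\sf H}\le\int H_t\,\de t$. Also $H_t^2\le2\sum_ip_i^2(1-p_i)^2\le2\min(U_t,T_t^2)$. If $p_1\le1/2$ then $T_t\ge1/2$, and otherwise $T_t\le2(1-p_1)\le8U_t$. In either case $H_t^2\le16\,T_tU_t$. By Lemma~\ref{lem:clusters} and \eqref{eq:GG},
\[
\E\,T_t=\frac{\zeta([u,t))}{1-x}\,,\qquad\E\,U_t=\frac{\zeta([t,1])\,\zeta([u,t))}{(1-x)(2-x)}\le\eps\,\E\,T_t\,.
\]
The Cauchy--Schwarz inequality now yields \eqref{eq:HS}.

Take $f$ with $f''=W$, and let $\cD=\E[\la f(m(v))\ra-f(\bar m(v))]$, which is comparable to $\E\,{\sf T}$. Write $y_j=m(v_j)$, $\bar y_j=\bar m(v_j)$, $\dot y_j=y_j-\bar y_j$, and $\tilde f=z\,f(\mu)$. The cavity equation for the heaviest cluster, with the tilt \eqref{eq:tilt}, reads
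\begin{equation}\label{eq:topcavity}
\cD=\E\bigg[\frac{\la z\ra^{x-1}}{\bar\cZ}\bigg(\la\tilde f(y)\ra-\la z\ra f\Big(\frac{\la z\mu\ra}{\la z\ra}\Big)\bigg)\bigg]\,.
\end{equation}
Let $B_j=\la\tilde f(y_j,\bar y_{-j})\ra-\tilde f(\bar y)$, in which only input $j$ fluctuates. By \eqref{eq:second}, $0\le B_j\le C^D\la\dot y_j^2\ra$. We expand $\tilde f$ around $\bar y$ by Taylor's formula, and expand $\la z\ra$ and $\la z\mu\ra$ by multi-affinity. The parenthesis in \eqref{eq:topcavity} then differs from $\sum_jB_j$ by at most
\[
C^D\sum_{|S|\ge2}\Big|\Big\la\prod_{j\in S}\dot y_j\Big\ra\Big|+C^D\sum_{i\ne j}\sum_l\la|\dot y_i\dot y_j\dot y_l|\ra\,.
\]
Given $G_1$, each term of the first sum has second moment $\la(\dot m^1\cdot\dot m^2)^{|S|}\ra\le{\sf H}^2$. Each term of the second has mean at most $\la\|\dot m\|^3\ra\le2\sqrt\eps\,{\sf T}$. By \eqref{eq:HS}, these errors contribute $o(1)\cD$.

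In the term $B_j$ we replace the prefactor by $1$. By \eqref{eq:bsmall} and \eqref{eq:Zbar} this also costs $o(1)\cD$, because given $P$, the $\tau_i$ with $i\ne j$ are independent of $\la\dot y_j^2\ra$. Finally, given $G_1$, the mean of $\sum_jB_j$ is
\[
\int\big[\la f_1(m(v))\ra-f_1(\bar m(v))\big]\de v\,,\qquad f_1''=K_{\bar\pi}W\,,
\]
where $\bar\pi$ is the law of $\bar m(v)$. This law is within $o(1)$ of $\pi_*$, so $(\lambda+o(1))f-f_1$ is convex by \eqref{eq:stable}. We conclude that $\cD\le(\lambda+o(1))\cD$, and hence $\cD=0$.
\end{proof}

In case (B) we may now regard $P(\omega,\tau)$ as a measure on $[-1,1]$. In case (A) we use the same notation with $x=1$ and $P(\omega,\tau)=\delta_{m^\omega(\tau)}$, where $m^\omega$ has law $G$ for uniform $\omega$. The bounds \eqref{eq:bsmall} and \eqref{eq:Zbar} remain true. Any correlation between distinct states is carried by the labels, and we show next that there is none.

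\begin{lemma}\label{lem:bottom}
In both cases, with $\eps$ small enough, $P(\omega,\tau)=P(\omega',\tau)$ almost surely for independent uniform $\omega,\omega',\tau$.
\end{lemma}

\begin{proof}
For a difference $\nu$ of two probability measures on $[-1,1]$, write $d(\nu)=\int y\,\de\nu$. Taylor's formula gives
\begin{equation}\label{eq:U}
\nu(g)=g'(0)\,d(\nu)+\int_{-1}^1g''(t)\,U_\nu(t)\,\de t\,,
\end{equation}
where $U_\nu(t)=\int(y-t)_+\,\de\nu$ for $t>0$ and $U_\nu(t)=\int(t-y)_+\,\de\nu$ for $t<0$. For a weight $V\ge0$, put $S_V(\nu)=\int V|U_\nu|$. If $V$ is continuous, this is the supremum of $\nu(g)$ over $g\in C^2$ with $g(0)=g'(0)=0$ and $|g''|\le V$. We will contract $d$ in $L^2$ using $\alpha_c<\alpha_{\cont}$, and $S_W$ in $L^1$ using stability. A second weight $V$ will connect the two estimates.

\medskip\noindent\emph{Linearization.}
Let $P_j=P(\omega,\tau_j)$ and $P'_j=P(\omega',\tau_j)$. Write $\nu_j=P_j-P'_j$, $d_j=d(\nu_j)$, and $\nu=T_x(P_1,\dots)-T_x(P'_1,\dots)$. Let $\cZ=\int z^x\prod_j\de P_j$, define $\cZ'$ likewise, and put $\Theta=\cZ\cZ'/\bar\cZ^2$. We write $\E_*$ for the expectation given $(P,\omega,\omega')$.

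After reweighting, the labels are i.i.d.\ with density $\cZ/\bar\cZ$. Given its label, a state has an entry with law $T_x(P_1,\dots)$ in the new column. Proposition~\ref{prop:cavity} and Lemma~\ref{lem:denoise} thus give
\begin{equation}\label{eq:twolabel}
\E\big[A\,\Psi(\nu_1)\big]=\E\big[A\,\Theta\,\Psi(\nu)\big]
\end{equation}
for bounded measurable $\Psi$ and any $A$ of the form $\E_*\Psi'(\nu_1)$. Define
\[
\eta_j=C^D\Big(1-x+\sum_{i\ne j}\big(\bar b(\tau_i)+|b(\omega,\tau_i)|+|b(\omega',\tau_i)|\big)\Big)\,.
\]
Under $\E_*$, the variable $\eta_j$ is independent of $\nu_j$, and $\E_*[\eta_j^2\,|\,D]\le C^D\eps$.

Replace $P'_j$ by $P_j$ one input at a time. Let $L_jg(y_j)$ be the integral of $z\,g(\mu)$ over the other inputs, with their laws at step $j$. By \eqref{eq:second}, $(L_jg)''=K_jg''$ for a positive operator $K_j$, which is independent of $\nu_j$ under $\E_*$. At step $j$, the mean of $g$ under $T_x$ changes by $\nu_j(\phi_j)/\cZ_j$. Here $\cZ_j$ is the new normalizing constant, $\phi_j$ is the integral of $z^x(g(\mu)-\bar g)$ over the other inputs, and $\bar g$ is the old mean. By \eqref{eq:star},
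\[
\|\phi_j-L_jg+\bar g\|_{C^2}\le\eta_j\|g\|_{C^2}\,,\qquad|\cZ_j^{-1}-1|+|\Theta-1|\le\eta_j\,.
\]
Consequently, for $a\in\{\frac12,1\}$,
\begin{equation}\label{eq:linear}
\Big|\Theta^a\nu(g)-\sum_j\nu_j(L_jg)\Big|\le\|g\|_{C^2}\sum_j\eta_j\big(|d_j|+S_1(\nu_j)\big)\,.
\end{equation}
When $x=1$ and $g(y)=y$, every $\phi_j$ is affine and the terms $S_1(\nu_j)$ can be dropped.

\medskip\noindent\emph{The means.}
For $g(y)=y$, the function $L_jg$ is affine with slope $c_j+O(\eta_j)$. All replicas have the same magnetization, so $\E_*d_j=0$ and $\E_*(\sum_jc_jd_j)^2=\alpha\xi''(0)\,\E_*d_1^2$. From \eqref{eq:twolabel} and \eqref{eq:linear},
\begin{equation}\label{eq:means}
\|d_1\|_{L^2}\le\Big(\sqrt{\alpha_c\xi''(0)}+o(1)\Big)\|d_1\|_{L^2}+o(1)\,\|S_1(\nu_1)\|_{L^2}\,.
\end{equation}
In case (A) the last term is absent, so $d_1=0$ and we are done. In case (B) it suffices to prove that $\|S_1(\nu_1)\|_{L^2}\le C\|d_1\|_{L^2}$. Both sides then vanish by \eqref{eq:means}, and $\nu_1=0$ by \eqref{eq:U}.

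\medskip\noindent\emph{The remaining part of $\nu_1$.}
As a function of the input $y_j=t$, we have $z_\pm(t)=z_\pm(0)(1+r_\pm t)$ with $|r_\pm|\le\vartheta$, where $\vartheta\in(0,1)$ depends only on the law of $\psi$. Let $V(t)=\vartheta^2/(1-\vartheta^2t^2)$, so that $V\le h''$. By \eqref{eq:zh},
\[
\partial_j^2[z\,h(\mu)]\le\frac12\sum_\pm z_\pm(0)\frac{r_\pm^2}{1+r_\pm t}\le\frac{V(t)}2\sum_\pm z_\pm(0)(1-r_\pm t)=V(t)\,z(-t)\,.
\]
Integrating over the other inputs gives $K_jV\le(1+\eta_j)V$. This bound holds for every realization, whereas \eqref{eq:stable} gives only the averaged bound $\E_*\sum_jK_jW\le(\lambda+o(1))W$. The seminorms $S_1$, $S_V$ and $S_W$ are equivalent, so \eqref{eq:U} and \eqref{eq:linear} yield
\begin{align}
\Theta^aS_W(\nu)&\le\sum_j\big[S_{K_jW}(\nu_j)+\eta_jS_W(\nu_j)+C^D|d_j|\big]\,,\label{eq:SW}\\
\Theta^aS_V(\nu)&\le\sum_j\big[(1+\eta_j)S_V(\nu_j)+C^D|d_j|\big]\,.\label{eq:SV}
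\end{align}
Put $A_1=\E_*S_W(\nu_1)$, $A_2=\E_*[S_W(\nu_1)S_V(\nu_1)]$ and $A_3=\E_*d_1^2$. Use \eqref{eq:twolabel} with $A=A_1$ and $\Psi=S_W$, together with \eqref{eq:SW} for $a=1$. This gives
\[
\E A_1^2\le(\lambda+o(1))\,\E A_1^2+C\,\E\big[A_1\sqrt{A_3}\big]\,,
\]
so $\E A_1^2\le C\,\E A_3$. Next multiply \eqref{eq:SW} and \eqref{eq:SV} with $a=\frac12$, and apply $\E_*$. The diagonal terms contribute at most $(\lambda+o(1))A_2+C\sqrt{A_2A_3}+CA_3$. By independence, the off-diagonal terms contribute at most $C(A_1+\sqrt{A_3})^2$. Now \eqref{eq:twolabel} with $A=1$ and $\Psi=S_WS_V$ gives
\[
\E A_2\le(\lambda+o(1))\,\E A_2+C\sqrt{\E A_2\,\E A_3}+C\,\E A_3\,.
\]
Hence $\E A_2\le C\,\E A_3$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps$ small and take $\delta$ from Proposition~\ref{prop:apriori}.

In case (A), Lemma~\ref{lem:bottom} gives $G=\delta_m$ with $\|m\|^2\le\eps$. By the cavity equation, $\mu(y)$ has the law of $m(v)$ when the inputs are i.i.d.\ with this law. We have $\mu(y)=\sum_jc_jy_j+O(C^D\sum_{i\ne j}|y_iy_j|)$. Taking means and using $\E\sum_jc_j\le0$ gives $|\int m|\le C\|m\|^2$. Taking $L^2$ norms then gives $\|m\|\le(\sqrt{\alpha_c\xi''(0)}+o(1))\|m\|$. So $m=0$ and the array is trivial.

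In case (B), Lemmas~\ref{lem:top} and~\ref{lem:bottom} show that the states have conditionally independent means with laws $P(\tau_i)$. Let $\Pi$ be the law of $P(\tau)$ for uniform $\tau$. It is a function of the array and is unchanged by reweighting. Proposition~\ref{prop:cavity} and Lemma~\ref{lem:denoise} therefore show that $(x,\Pi)$ almost surely solves the 1RSB equation. So the array is one-step. All overlaps between distinct states are equal. By \eqref{eq:GG} with $n=2$, this forces $\zeta$ to have only one support point in $[0,\eps]$. Thus $\zeta$ has two atoms, and the limits as $\alpha\downarrow\alpha_c$ follow from Proposition~\ref{prop:apriori}.

For $\alpha>\alpha_c$ we have $\liminf F_N(\alpha)<0$. The left-hand side of \eqref{eq:ASS} vanishes for the trivial array, so the measure in \eqref{eq:ASS} falls under case (B). In particular $\pi_*$ exists. By \eqref{eq:PD}, the inequality \eqref{eq:ASS} becomes $\E\,\Par_\alpha(x,\Pi)\le\liminf F_N(\alpha)$. In a convex model, Proposition~\ref{prop:upper} then shows that $F_N(\alpha)$ converges and that almost every $\Pi$ attains the minimum in \eqref{eq:main}.
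\end{proof}

\section{The Bethe functional and the support of the overlap}\label{sec:bethe}

This section proves Proposition~\ref{prop:apriori}. We condition on a rare value of the overlap and let $\alpha\downarrow\alpha_c$. The cavity equation will produce a fixed point, and a first moment bound will show that its Bethe functional is nonnegative. The use of many replicas with a common overlap is in the spirit of Subag~\cite{Subag}.

For $\pi$ with mean zero and $0\le i\le k$, let $e_i=\E\,\Lambda(\psi(s_1,\dots,s_i,y_{i+1},\dots,y_k))$, where the $s_j$ are uniform signs and the $y_j$ have law $\pi$, all independent. The quantity $e_k>0$ does not depend on $\pi$. Each factor of $z_\pm$ has mean one, so \eqref{eq:zh} gives $\E[z\,h(\mu)]=\alpha ke_1-\E\Lambda(z)$. At a fixed point, therefore,
\begin{equation}\label{eq:Bethe}
\cB(\pi)=\alpha\big(ke_1-(k-1)e_0\big)-\pi(h)\,.
\end{equation}
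Let $\Delta=-\liminf_NF_N(\alpha)$, so that $0\le\Delta\le C(\alpha-\alpha_c)_+$.

\begin{lemma}\label{lem:entropy}
Let $g$ be a real function of $\psi$ and of an $n\times k$ array of spins. For an asymptotic Gibbs measure, put
\[
Y=\alpha\Big(g(\psi,s)-\sum_{\ell\le n}\log\psi(s^\ell)-\log\E_\psi\!\int e^g\,\de\rho_n^{\otimes k}\Big)+\KL(\rho_n\|\unif)-n\Delta\,.
\]
For every $n'\ge n$ and bounded measurable $\Phi\ge0$,
\begin{equation}\label{eq:entropy}
\E\Big[\Phi(\rho_{n'})\,Y\prod_{\ell\le n'}\frac{\psi(s^\ell)}{\la\psi\ra}\Big]\le0\,.
\end{equation}
\end{lemma}

\begin{proof}
For $n$ configurations of size $N$, define $Y_N$ by summing the parenthesis over all hyperedges, dividing by $N$, and adding $\KL(\rho_n\|\unif)$. There are at most $2^{nN}e^{-N\KL(\rho\|\unif)}$ tuples of type $\rho$. Independence of the hyperedges thus gives, in the unperturbed model,
\[
\E\big[Z_N^n\la e^{NY_N}\ra\big]\le(N+1)^{2^n}\,.
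\]
With high probability $\log Z_N\ge-N\Delta-o(N)$, and the perturbation changes Gibbs weights by $e^{o(N)}$. Hence $\E\la(Y_N-n\Delta)_+\ra\to0$ in the perturbed model.

Multiply $Y_N-n\Delta$ by a continuous $\Phi(\rho_{n'})\ge0$ and take expectations. The Mecke formula turns the sum over hyperedges into $\alpha N$ times the contribution of one added hyperedge, which reweights each replica by $\psi/\la\psi\ra$. The other terms may be given the same weight, since adding one hyperedge is negligible in total variation. Letting $N\to\infty$ proves \eqref{eq:entropy} for continuous $\Phi$, and hence for measurable $\Phi$.
\end{proof}

\begin{lemma}\label{lem:small}
We have $\alpha_ce_k\le\log2$. Every asymptotic Gibbs measure satisfies $h(\int m^1)\le\Delta$ almost surely, and $\zeta\to\delta_0$ as $\alpha\downarrow\alpha_c$, uniformly over these measures.
\end{lemma}

\begin{proof}
Take $n=n'=1$. For $g=\log\psi$, \eqref{eq:bal} gives $Y\ge h(\int m^1)-\Delta$, which proves the bound on the magnetization. Next take $\Phi=1$ and $g=\log\psi+t/\psi$ with $t\in(0,1]$. This gives $\E\la\psi\ra^{-1}\le1+Ct+\Delta/(\alpha t)$. Since $\E\la\psi\ra\le1$,
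\[
\E\,\frac{(\la\psi\ra-1)^2}{\la\psi\ra}\le Ct+\frac{\Delta}{\alpha t}\,.
\]
The Fourier expansion of $\psi$ gives $\E(\la\psi\ra-1)^2=\int\xi\,\de\zeta+O(\sqrt\Delta)$. As $\xi>0$ on $(0,1]$, we obtain $\zeta\to\delta_0$ when $\Delta\to0$.

If $\Delta=0$, then $\la\psi\ra=1$ and the magnetization vanishes. The Mecke formula gives $N^{-1}\E\la H_N\ra\to\alpha e_k$ along the subsequence. Since $\log Z_N\ge\max H_N-N\log2$, we get $\alpha e_k\le\log2$.
\end{proof}

\begin{lemma}\label{lem:condition}
Consider asymptotic Gibbs measures at densities $\alpha_j\to\alpha_c$, $\alpha_j\ge\alpha_c$, with overlap laws $\zeta_j$. Let $r\ge2$, and let $I_j$ be intervals shrinking to a point $u>0$. Let $A_j$ be events of positive probability, determined by $\rho_r$, on which the first $r$ replicas have all their overlaps in $I_j$. Assume that either
\begin{enumerate}
\item[{\rm(i)}] $r=2$ and $A_j=\{R_{12}\in I_j\}$, or
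\item[{\rm(ii)}] $\max\supp(\zeta_j)\to u$.
\end{enumerate}
In any subsequential limit of the arrays conditioned on $A_j$, the type $\rho_r$ is almost surely the law of $r$ conditionally i.i.d.\ spins whose common mean is drawn from a critical fixed point with second moment $u$.
\end{lemma}

\begin{proof}
The conditioned arrays are exchangeable in their columns and in their rows $\ell>r$. So types and averages over replicas are uniformly approximated by finite averages, and they converge jointly with the arrays. By Lemma~\ref{lem:small}, the limit has zero magnetization and satisfies \eqref{eq:GG} for $n\ge r$, with $\delta_0$ in place of $\zeta$. It is also ultrametric.

\medskip\noindent\emph{The limiting array.}
By induction, all overlaps lie in $\{0,u\}$. Call row $\ell$ \emph{inner} if $\ell=1$ or $R_{1\ell}=u$, and \emph{outer} otherwise. Two inner rows have overlap $u$. Again by induction, an outer row has overlap $0$ with every other row. If $n_0$ of the first $n$ rows are inner, then given these $n$ rows, the next is inner with probability $(n_0-1)/n$. This is a P\'olya urn, so the frequency $p$ of inner rows has density $(r-1)p^{r-2}$. The reordering argument of Lemma~\ref{lem:clusters} shows that the array of inner rows is independent of the sequence of draws. It also shows that the first $n$ inner rows have the law of rows $1,\dots,n$ conditioned to be inner.

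The inner rows are exchangeable. In case (ii), this holds because the distances between their mean functions tend to zero, by \eqref{eq:ultra}. In case (i), \eqref{eq:GG} bounds by $C_n\zeta_j([u/2,1])\to0$ the conditional probability that some overlap among $n$ rows lies in $[u/2,1]\setminus I_j$. So conditioning $n$ rows to be inner is asymptotically the same as conditioning on the symmetric event that all their overlaps lie in $I_j$.

An exchangeable array with constant overlap is generated by a point mass. Hence there is a random $\pi$, independent of $p$, such that the inner entries of column $i$ are i.i.d.\ with mean $y_i$, and the $y_i$ are i.i.d.\ with law $\pi$. This $\pi$ has mean $0$ and second moment $u$. The average of any nonconstant monomial over the outer rows vanishes, since its second moment is a moment of their overlaps. Therefore
\[
\la z\ra=p\,z(y)+1-p\,,\qquad\la\psi\ra=p\,\psi(y)+1-p\,.
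\]

\medskip\noindent\emph{The fixed point equation.}
Insert $\one_{A_j}/\P(A_j)$ in \eqref{eq:cavity}, pass to the limit, and restrict to the event that the first $n\ge r$ rows are inner. Given $p$, this event has probability $p^{n-r}$. The substitution $t=p/(1-p)$ shows that
\begin{equation}\label{eq:beta}
\int_0^1\frac{p^{n-2}\,z^n}{(pz+1-p)^n}\,\de p=\frac{z}{n-1}\,.
\end{equation}
Take $g(\sigma)=\sigma_1\cdots\sigma_l$ and cancel the factor $(r-1)/(n-1)$. We obtain
\[
\E\Big[\Phi(\pi)\int y^l\,\de\pi\Big]=\E\big[\Phi(\pi)\,z(y)\,\mu(y)^l\big]
\]
for every $l$ and every continuous function $\Phi$ of finitely many moments of $\pi$. Thus $\pi$ is almost surely a fixed point.

\medskip\noindent\emph{Criticality.}
Apply the same steps to \eqref{eq:entropy}, with $\Delta\to0$. By \eqref{eq:beta}, the added hyperedge has the following law $\nu_n$ given $\pi$. The pair $(\psi,y)$ has density $\psi(y)$ with respect to ${\rm Law}(\psi)\otimes\pi^{\otimes k}$, and $s^1,\dots,s^n\in\{\pm1\}^k$ are then i.i.d.\ with law
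\[
\chi(s)=\frac{\psi(s)}{\psi(y)}\prod_{i\le k}\frac{1+y_is_i}2\,.
\]
The mean of $\log\psi(s^\ell)$ is $e_k$. Take the supremum over rational-valued $g$, and use the variational formula for relative entropy. Almost surely, for all $n$,
\begin{equation}\label{eq:KL}
\alpha_c\,\KL\big(\nu_n\,\|\,{\rm Law}(\psi)\otimes\rho_n^{\otimes k}\big)+\KL(\rho_n\|\unif)\le n\,\alpha_ce_k\,.
\end{equation}
The first relative entropy is at least the sum of the entropies of the $k$ columns minus their joint entropy. For a mixture of $n$-fold products on a finite alphabet, the entropy equals $n$ times the mean entropy of a factor, up to $O(\log n)$. Divide \eqref{eq:KL} by $n$ and let $n\to\infty$. With $\chi_i$ the marginals of $\chi$, this gives
\[
\alpha_c\,\E\big[\psi(y)\,\KL(\chi\,\|\,\chi_1\otimes\dots\otimes\chi_k)\big]+\pi(h)\le\alpha_ce_k\,.
\]
Relative to independent spins with means $y_i$, the mean relative entropy of $\chi$ is $e_k-e_0$, and that of each $\chi_i$ is $e_1-e_0$. The expectation above is therefore $e_k-e_0-k(e_1-e_0)$. By \eqref{eq:Bethe}, the inequality says that $\cB(\pi)\ge0$.
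\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
Take any sequence of asymptotic Gibbs measures with $\alpha_j\to\alpha_c$, $\alpha_j\ge\alpha_c$. By Lemma~\ref{lem:small}, $\zeta_j\to\delta_0$. If points of $\supp(\zeta_j)$ converge to $u>0$, then case (i) of Lemma~\ref{lem:condition} shows that $\pi_*$ exists and $u=q_*$.

Suppose that the last assertion in (B) fails along the sequence. After passing to a subsequence, there are $l\ge1$ and $c>0$ such that $|\int m^1(v)^l\de v-\int y^l\de\pi_*|>2c$ with positive probability. Let $r=\max(l,2)$. With positive probability, $m^2,\dots,m^r$ are in addition arbitrarily close to $m^1$. So we may apply case (ii) to events on which the mean of $s^1\cdots s^l$ under $\rho_r$ differs from $\int y^l\de\pi_*$ by at least $c$. This produces a critical fixed point other than $\delta_0$ and $\pi_*$, a contradiction.
\end{proof}

\section{A criterion for nondegeneracy}\label{sec:examples}

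We check Definition~\ref{def:nondeg} using the Bhattacharyya functional, a standard tool in coding theory~\cite{RU}. Throughout this section $\alpha=\alpha_c$. Write $\psi_\pm=\psi(\pm1,y_2,\dots,y_k)$. For i.i.d.\ inputs with a mean zero law $\pi$, put
\[
\cE(\pi)=\alpha k\,\E\big[1-\sqrt{\psi_+\psi_-}\big]=\frac{\alpha k}2\,\E\big(\sqrt{\psi_+}-\sqrt{\psi_-}\big)^2\,.
\]
The function $z\sqrt{1-\mu^2}=\sqrt{z_+z_-}$ factorizes over the star. Hence every fixed point satisfies
\begin{equation}\label{eq:bhat}
\int\sqrt{1-y^2}\,\de\pi=e^{-\cE(\pi)}\,.
\end{equation}

\begin{lemma}\label{lem:criterion}
Let $W_0(t)=(1-t^2)^{-3/2}$. Suppose that $-\partial_{y_2}^2\E\sqrt{\psi_+\psi_-}\le\Gamma W_0(y_2)$ whenever $y_3,\dots,y_k$ are independent with mean zero. Suppose also that every critical fixed point $\pi\ne\delta_0$ satisfies
\[
\lambda(\pi):=\alpha k(k-1)\,\Gamma\,e^{-\cE(\pi)}<1\,.
\]
Then the second condition of Definition~\ref{def:nondeg} holds.
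\end{lemma}

\begin{proof}
The function $W_0$ is the second derivative of $-\sqrt{1-t^2}$. By \eqref{eq:second} and the factorization, $K_\pi W_0\le\lambda(\pi)W_0$. Also $K_\pi W_0$ is bounded, since $\psi$ is bounded below. Hence $K_\pi^n1\le\lambda(\pi)^{n-1}K_\pi W_0$, and $\pi$ is stable.

Let $\pi,\pi'$ be two such fixed points, and put $\nu=\pi-\pi'$. Then $d(\nu)=0$, and $S_{W_0}(\nu)<\infty$ because $|U_\nu(t)|\le1-|t|$. Let each factor of the star independently draw all its inputs from $\pi$ with probability $t$, and from $\pi'$ otherwise. Differentiate $\E[z\,g(\mu)]$ in $t$, and change the $k-1$ inputs of the distinguished factor one at a time. If $|g''|\le W_0$, the derivative has the form $\nu(\phi_t)$ with $|\phi_t''|\le\lambda(\pi)^t\lambda(\pi')^{1-t}W_0$. Integrating in $t$ gives $S_{W_0}(\nu)\le\max(\lambda(\pi),\lambda(\pi'))\,S_{W_0}(\nu)$, so $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
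Let $\pi$ be a critical fixed point with second moment $q>0$. The function
\[
g_k(t)=kt^{k-1}-(k-1)t^k=\P\big({\rm Bin}(k,1-t)\le1\big)
\]
is increasing in $t$ and decreasing in $k$.

\medskip\noindent\emph{The $k$-spin model.}
Here $\alpha_{\cont}=\infty$, we may take $\Gamma=\theta^2$, and Lemma~\ref{lem:small} gives $\alpha\theta^2/2\le\alpha h(\theta)\le\log2$. Write $h(t)=\sum_{r\ge1}a_rt^{2r}$ with $a_r=1/(2r(2r-1))$, and let $M_r=\int y^{2r}\de\pi\le q$. Then
\[
e_1=\sum_ra_r\theta^{2r}M_r^{k-1}\,,\qquad e_0=\sum_ra_r\theta^{2r}M_r^{k}\,.
\]
Criticality and \eqref{eq:Bethe} imply $q/2\le\pi(h)\le g_8(q)\log2$. The function $g_8(t)/t$ increases on $[0,0.83]$, and at $0.83$ it is less than $0.72<1/(2\log2)$. So $q>0.83$, and by Jensen's inequality
\[
\iota:=\frac{\pi(h)}{\log2}\ge\frac{q/2+q^2/12+q^3/30}{\log2}>0.7\,.
\]

The sequences $M_r$ and $\theta^{2r}M_r^{k-1}$ are nonincreasing and $\sum_ra_r=\log2$, so Chebyshev's association inequality gives $e_0\ge\iota e_1$. With $L=\alpha ke_1/\log2$, criticality now implies
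\begin{equation}\label{eq:L}
\frac1L\le\frac1k+\frac{1-\iota}\iota\,.
\end{equation}
In particular $L>1.8$. We use the standard bounds $h(t)\le1-\sqrt{1-t^2}\le h(t)/\log2$. The first gives $\cE(\pi)\ge L\log2$, and the second with \eqref{eq:bhat} then gives $1-\iota\le2^{-L}$. So \eqref{eq:L} implies
\[
\frac1L-\frac1k\le\frac1{2^L-1}\,.
\]
This fails for $L\in[1.8,5]$, where $2^L>(8+7L)/(8-L)$. Indeed the latter inequality holds at $1.8$, and the logarithmic derivative of its right-hand side stays below $\log2$ on this interval. It also fails for $5\le L<k-1$, where $2^L-1\ge L(L+1)$. Therefore $L\ge k-1$, and for $k\ge8$,
\[
\lambda(\pi)\le(2\log2)\,k(k-1)\,2^{1-k}<0.61\,.
\]

\medskip\noindent\emph{NAE-SAT and $2$-coloring.}
In this part constants are absolute, and $o(1)$ refers to $k\to\infty$, uniformly in $\theta$ and $\pi$. By symmetry we may take $J_1=1$. Let $p_j=(1+J_jy_j)/2$, which has mean $1/2$ and second moment $t/2$, where $t=(1+q)/2$. Then $\psi_\pm=\kappa(1-\theta X_\pm)$ with $X_+=\prod_{j\ge2}p_j$ and $X_-=\prod_{j\ge2}(1-p_j)$. Put
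\[
\ell(\theta)=\Lambda(1-\theta)+\theta=\sum_{r\ge2}\frac{\theta^r}{r(r-1)}\in[\theta^2/2,\theta^2]\,,\qquad A=\alpha2^{1-k}\ell(\theta)\,.
\]
For any $X\in[0,1]$ with mean $2^{1-k}$,
\begin{equation}\label{eq:ell}
\E\,\Lambda\big(\kappa(1-\theta X)\big)=\kappa\big(\E\,\ell(\theta X)-\ell(\theta2^{1-k})\big)\,.
\end{equation}
Thus Lemma~\ref{lem:small} gives $A\le\log2+o(1)$. It follows that $\alpha\xi''(0)=\alpha k(k-1)\kappa^2\theta^24^{1-k}=o(1)$, so $\alpha_c<\alpha_{\cont}$.

Let $t_r^+=2\E p_j^r$ and $t_r^-=2\E(1-p_j)^r$, both at most $t$ for $r\ge2$. Compute $e_1$ by \eqref{eq:ell}, and bound $e_0$ from below using the superadditivity of $\ell$. Criticality gives
\begin{equation}\label{eq:naecrit}
\pi(h)\le\alpha\kappa2^{-k}\sum_{r\ge2}\frac{\theta^r}{r(r-1)}\big(g_k(t_r^+)+g_k(t_r^-)\big)\le\kappa A\,g_k(t)\,.
\end{equation}
Next, $X_++X_-\le1$ and $\E(X_+-X_-)^2=2^{2-k}(t^{k-1}-(1-t)^{k-1})$. Hence, up to absolute constants,
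\[
\cE(\pi)\asymp Ak\big(t^{k-1}-(1-t)^{k-1}\big)\,.
\]
By \eqref{eq:bhat}, $q\le2\cE(\pi)\le Ck^2t^{k-2}q$. Since $q>0$, this forces $q=1-o(1)$, and so $\pi(h)=\log2-o(1)$. Now \eqref{eq:naecrit} gives $A=\log2+o(1)$ and $g_k(t)=1-o(1)$. The latter implies $t^{k-1}=1-o(1)$, so $\cE(\pi)\ge ck$ for some $c>0$.

For positive affine functions $f_+,f_-$ we have $-(\sqrt{f_+f_-})''=(f_+'f_--f_+f_-')^2/(4(f_+f_-)^{3/2})$. Apply this to $f_\pm=1-\theta X_\pm$ as functions of $y_2$. Then $f_+f_-\ge(1-y_2^2)/4$, and
\[
|f_+'f_--f_+f_-'|\le\frac\theta2\Big(\prod_{j\ge3}p_j+\prod_{j\ge3}(1-p_j)\Big)\,.
\]
The last parenthesis is at most $1$ and has mean $2^{3-k}$, so we may take $\Gamma=\kappa\theta^22^{2-k}$. Therefore $\lambda(\pi)\le Ck^2e^{-ck}<1$ for large $k$.

In both cases Lemma~\ref{lem:criterion} applies, and the formula \eqref{eq:main} follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
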